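# Mean-Shift Spikes by Counting Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlying eigenvalues can be counted without first being located. The main theorem of Li, Li and Yao (2026) gives the limits of the largest sample eigenvalues when spiked-covariance data are contaminated by mean shifts. We give a short real-variable proof at full strength: almost sure convergence, a finite fourth moment, any aspect ratio, and spikes that may be repeated or critical. One congruence reduces the theorem to comparing two counts of negative eigenvalues. The only estimate this comparison needs follows from convexity and the Cauchy–Schwarz inequality. We quote the Marčenko–Pastur law, the limit of the norm of an i.i.d. matrix, and Talagrand's inequality. We quote no result on spiked models and no isotropic law.

## 1 Introduction

When dimension and sample size are comparable, a large eigenvalue in Principal Component Analysis (PCA) can have two causes. It may reflect a direction of high variance, or a group of samples whose mean is displaced. Li, Li and Yao (2026, Theorem 3.5) show that for randomly oriented displacements the two causes do not interact in the limit. Each produces its own outliers, with the phase transition of Baik, Ben Arous and Péché (2005). Their Mean-Shift PCA algorithm, which adds a knockoff mean and observes which eigenvalues move, rests on this theorem. We give a simpler proof of it.

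**Problem Formulation.** The observed $d\times n$ matrix is

$$
\widetilde X_n=\Sigma^{1/2}Z_n+A_n,\qquad \Sigma=I_d+P,\qquad A_n=\sum_{j=1}^k m_{(j)}\gamma_{(j)}^\top . \tag{1}
$$

Here $Z_n$ has i.i.d. entries, $P$ has fixed rank, and $\gamma_{(j)}\in\{0,1\}^n$ marks the samples shifted by $m_{(j)}$. We want the limits of the leading eigenvalues $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ of $\widetilde X_n\widetilde X_n^\top/n$.

**Contribution.** An outlier theorem usually needs a resolvent estimate and an argument that turns it into eigenvalue locations. We shorten both, and prove both.

- **One Count for All Spikes:** Covariance spikes and mean shifts enter through the same symmetric matrix. At a single real level, we compare the number of sample eigenvalues above that level with the number of spikes above a corresponding level. Existence, location and multiplicity of the outliers follow together. There is no determinant equation, no complex analysis, and no special treatment of coinciding spikes.
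- **Isotropy from Convexity:** Above the spectrum, a quadratic form of the linearized resolvent is convex in the noise, so it concentrates. Concentration of the diagonal entries then forces the expected resolvent to be nearly diagonal. There is no moment count, series expansion or self-consistent equation.

**Paper Organization.** Section 1.1 compares our argument with earlier ones. Section 2 contains the algebra, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B. Appendix C states the classical facts that we quote.

### 1.1 Related Work

**Determinant Equations.** Li, Li and Yao take the covariance outliers from Baik and Silverstein (2006). For the other outliers they use the determinant criterion of Benaych-Georges and Nadakuditi (2012), which they evaluate with the Woodbury identity and two deterministic equivalents from Couillet and Liao (2022). This shows where an outlier can lie. Existence and multiplicity require a count of zeros as well. Benaych-Georges and Nadakuditi obtain that count from a continuity lemma for analytic functions, with a further approximation for repeated spikes. In model (1), the resolvent in the determinant also has poles at the covariance outliers. Our proof uses none of these steps.

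**Exact Separation and General Populations.** The Baik–Silverstein theorem itself rests on the exact separation theorem (see Bai and Silverstein, 2010), a noncentral version of which is due to Bai, Hu, Silverstein and Zhou (2023). Liu et al. (2025) treat signal-plus-noise matrices with general $\Sigma$ and growing rank, and express the limits through the spectrum of $\Sigma+A_nA_n^\top/n$. The role of that matrix in our Proposition 3.6 is therefore known.

**Counting on the Real Axis.** Huang (2018) replaces root finding by an inertia count for Hermitian perturbations of growing rank. Shmalo (2026) adapts this to rectangular additive spikes, with local laws as the input for deterministic directions. These are the closest precedents for our counting step. Our Lemma 3.7 is a form of the classical Birman–Schwinger principle.

**Isotropic Laws.** Statements like our Lemma 3.8 are well known. See Bai, Miao and Pan (2007), and the much finer local laws of Knowles and Yin (2017), who also use a block linearization. A recent streamlined treatment of outliers, for inhomogeneous Wigner matrices, is that of Geng, He, Liu and Zou (2026). They prove an isotropic law for polynomials, approximate the resolvent, and apply Rouché's theorem to a determinant. Convex concentration was applied to spectral statistics by Guionnet and Zeitouni (2000). Louart (2022) applies it to resolvents by expanding them in matrix powers.

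The individual tools below are classical. What we add is the short derivation of isotropy in Appendix B, and its combination with a congruence that handles both kinds of spike at once.

## 2 Methodology

**Notation.** For a symmetric matrix $S$, let $\lambda_i(S)$ be its $i$-th largest eigenvalue and $\nu(S)$ its number of negative eigenvalues. The norm $\|\cdot\|$ is the Euclidean or operator norm. Dropping the index $n$, put

$$
Y=Z_n/\sqrt n,\qquad B=A_n/\sqrt n,\qquad \widetilde Y=\Sigma^{1/2}Y+B,\qquad R=P+BB^\top ,
$$

so that $\tilde\lambda_i=\lambda_i(\widetilde Y\widetilde Y^\top)$. With $c=\lim d/n$, the spike map is

$$
g(t)=1+t+c\,\frac{1+t}{t}=(1+t)\Big(1+\frac ct\Big).
$$

It is continuous and strictly increasing on $[\sqrt c,\infty)$, and $g(\sqrt c)=(1+\sqrt c)^2$.

**Separate the Spikes from the Noise.** Fix $t>\sqrt c$. We place the two factors of $g(t)$ on the diagonal of a block matrix, and define

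$$
L=\begin{pmatrix}(1+t)I_d&-Y\\-Y^\top&(1+c/t)I_n\end{pmatrix},\qquad
M=\begin{pmatrix}tI_d&0\\0&I_n\end{pmatrix},
$$

$$
K=\begin{pmatrix}(1+t)(I_d-\Sigma^{-1})&\Sigma^{-1/2}B\\B^\top\Sigma^{-1/2}&0\end{pmatrix}.
$$

All the noise is in $L$. All the spikes are in $K$, whose rank is at most $\operatorname{rank}P+2\operatorname{rank}B$.

**Two Counts from One Congruence.** For $J=\operatorname{diag}(\Sigma^{1/2},I_n)$ and any $a>0$,

$$
J(L-K)J=\begin{pmatrix}(1+t)I_d&-\widetilde Y\\-\widetilde Y^\top&(1+c/t)I_n\end{pmatrix},\qquad
J(aM-K)J=\begin{pmatrix}at\Sigma-(1+t)P&-B\\-B^\top&aI_n\end{pmatrix}.
$$

Both lower right blocks are positive definite. Taking Schur complements and using Sylvester's law of inertia, we obtain

$$
\nu(L-K)=\nu\big(g(t)I_d-\widetilde Y\widetilde Y^\top\big), \tag{2}
$$

$$
\nu(aM-K)=\nu\big(tI_d-R+\Delta_a\big),\qquad \Delta_a=(a-1)\big(t\Sigma+BB^\top/a\big). \tag{3}
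$$

Thus $\nu(L-K)$ counts the sample eigenvalues above $g(t)$, and $\nu(M-K)$ counts the eigenvalues of $R$ above $t$. The proof consists of showing that $L$ can be replaced by $M$, up to a factor $a$ close to $1$.

## 3 Theoretical Results

We work under the hypotheses of Li, Li and Yao.

**Assumption 3.1 (Mean Shifts).** The matrix $A_n$ is independent of $Z_n$. The vectors $\gamma_{(1)},\dots,\gamma_{(k)}$ have disjoint supports, of sizes $n\pi_1,\dots,n\pi_k$. The means are $m_{(j)}=\theta_jv_j/\sqrt{\pi_j}$, with $k$ and the strengths $\theta_j>0$ fixed. The directions $v_j$ are independent. Each is either uniform on the unit sphere, or such that $\sqrt d\,v_j$ has i.i.d. entries from a centered law of variance one that satisfies a log-Sobolev inequality.

**Assumption 3.2 (Noise).** $Z_n$ is the upper left $d\times n$ corner of an array of real i.i.d. variables with mean zero, variance one and finite fourth moment. Moreover, $d/n\to c\in(0,\infty)$.

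**Assumption 3.3 (Covariance).** $P$ is deterministic and symmetric, of fixed rank $r$, with fixed nonzero eigenvalues $\ell_1,\dots,\ell_r>0$. Its eigenvectors are arbitrary.

### 3.1 Covariance Spikes with Mean Shifts

**Theorem 3.4 (Largest Eigenvalues; Li, Li and Yao, 2026, Theorem 3.5).** *Let Assumptions 3.1–3.3 hold, and list $\ell_1,\dots,\ell_r,\theta_1^2,\dots,\theta_k^2$ as $\tau_1\ge\dots\ge\tau_{r+k}$. For each $i\le r+k$, almost surely,*

$$
\tilde\lambda_i\longrightarrow
\begin{cases}
1+\tau_i+c\,\dfrac{1+\tau_i}{\tau_i},&\tau_i>\sqrt c,\\[2mm]
(1+\sqrt c)^2,&\tau_i\le\sqrt c.
\end{cases}
$$

**Remark 3.5.** The limits in the first line form the collection $\Lambda_P\cup\Lambda_A$ of the original statement, counted with multiplicity. Taking all the $Z_n$ from one array is the standard convention for almost sure limits under a fourth moment, and is implicit in the original. Under any other coupling across $n$, the theorem gives convergence in probability.

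### 3.2 General Low-Rank Perturbations

The randomness of the directions $v_j$ serves only to identify the spectrum of $R$. We derive Theorem 3.4 from the following statement.

**Proposition 3.6.** *Let Assumption 3.2 hold. Let $P$ be deterministic and symmetric with $I_d+P\succ0$, and let $B$ be independent of $Z_n$. Suppose that their ranks are bounded by a constant and that $\sup_n(\|P\|+\|B\|)<\infty$ almost surely. If $i$ is fixed and $\lambda_i(R)$ converges almost surely to a constant $\tau$, then*

$$
\tilde\lambda_i\to g\big(\max\{\tau,\sqrt c\}\big)\quad\text{almost surely.}
$$

Two lemmas justify the replacement of $L$ by $M$. The first shows that the count depends on $L$ only through the quadratic form of $L^{-1}$ on the range of $K$. The second evaluates that form.

**Lemma 3.7 (Comparison).** *Let $S,T$ be positive definite and let $K$ be symmetric. If $q^\top S^{-1}q\le q^\top T^{-1}q$ for all $q$ in the range of $K$, then $\nu(S-K)\le\nu(T-K)$.*

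**Lemma 3.8 (Isotropy).** *Let Assumption 3.2 hold with bounded entries, and fix $t>\sqrt c$. For each $n$, let $q_n\in\mathbb R^{d+n}$ be a unit vector independent of $Z_n$. Almost surely, $L\succ0$ for all large $n$, and*

$$
q_n^\top(L^{-1}-M^{-1})q_n\to0 .
$$

## 4 Conclusion

Above the bulk, the sample eigenvalues are asymptotically the images under $g$ of the eigenvalues of $P+BB^\top$ that exceed $\sqrt c$. The two families of spikes decouple because a random mean direction is nearly orthogonal to the range of $P$. Proposition 3.6 does not require disjoint groups, so it also applies after a knockoff mean is added to samples that were already shifted. We have not addressed fluctuations, or the separate eigenvector statement of Li, Li and Yao (their Theorem 3.11).

## A Proof of Proposition 3.6 and Theorem 3.4

### A.1 Proof of Proposition 3.6

Fix an integer $p$ with $\operatorname{rank}P+2\operatorname{rank}B\le p$ for all $n$. Assume first that the entries of $Z_n$ are bounded.

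**Counting.** Fix $t>\sqrt c$. By Gram–Schmidt, choose $p$ orthonormal vectors, depending only on $P$ and $B$, whose span contains the range of $K$. Apply Lemma 3.8 to these vectors and to their normalized pairwise sums. By polarization, almost surely $q^\top(L^{-1}-M^{-1})q\to0$ uniformly over unit vectors $q$ in their span.

Work on this event. Given $\varepsilon>0$, choose $0<a_-<1<a_+$ with $\sup_n\|\Delta_{a_\pm}\|\le\varepsilon$. Since $M^{-1}\succeq\min(1,1/t)I$, for all large $n$ we have

$$
q^\top(a_+M)^{-1}q\le q^\top L^{-1}q\le q^\top(a_-M)^{-1}q\qquad(q\in\operatorname{range}K).
$$

Lemma 3.7 gives $\nu(a_+M-K)\le\nu(L-K)\le\nu(a_-M-K)$. By (2) and (3),

$$
\#\{j:\lambda_j(R)>t+\varepsilon\}\ \le\ \#\{j:\tilde\lambda_j>g(t)\}\ \le\ \#\{j:\lambda_j(R)>t-\varepsilon\}.
$$

For $t\neq\tau$, take $\varepsilon<|t-\tau|$. If $t>\tau$, the right side is eventually less than $i$, so $\tilde\lambda_i\le g(t)$. If $t<\tau$, the left side is eventually at least $i$, so $\tilde\lambda_i>g(t)$. Letting $t$ range over the rationals above $\sqrt c$ proves the claim when $\tau>\sqrt c$. When $\tau\le\sqrt c$, it gives $\limsup\tilde\lambda_i\le(1+\sqrt c)^2$.

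**The edge.** The matrix $\widetilde Y-Y=(\Sigma^{1/2}-I_d)Y+B$ has rank at most $p$, so Weyl's inequality for singular values gives $\tilde\lambda_i\ge\lambda_{i+p}(YY^\top)$. The Marčenko–Pastur law (Fact C.1) gives positive mass to every neighborhood of $(1+\sqrt c)^2$. Hence $\liminf\tilde\lambda_i\ge(1+\sqrt c)^2$, which completes the bounded case.

**Unbounded entries.** For a large integer $b$, replace each entry $z$ by the variable $z'$ obtained by centering $z\mathbf 1_{\{|z|\le b\}}$ and scaling it to variance one. Use primes for the resulting quantities. The differences $z-z'$ are i.i.d. and centered, with finite fourth moment, and their variance $s_b^2$ tends to $0$ as $b\to\infty$. By Weyl's inequality and Fact C.2, almost surely,

$$
\limsup_n\big|\tilde\lambda_i^{1/2}-(\tilde\lambda_i')^{1/2}\big|
\le\limsup_n\|\Sigma^{1/2}(Y-Y')\|
\le s_b(1+\sqrt c)\sup_n\|\Sigma\|^{1/2}.
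$$

By the bounded case, $\tilde\lambda'_i\to g(\max\{\tau,\sqrt c\})$ for every such $b$. Let $b\to\infty$. ∎

### A.2 Proof of Theorem 3.4

Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $P$ for $\ell_1,\dots,\ell_r$. The $\gamma_{(j)}$ have disjoint supports, so $BB^\top=\sum_j\theta_j^2v_jv_j^\top$. Hence

$$
R=\Phi\Phi^\top,\qquad \Phi=\big[\sqrt{\ell_1}\,u_1,\dots,\sqrt{\ell_r}\,u_r,\ \theta_1v_1,\dots,\theta_kv_k\big].
$$

There is a constant $C_0$ such that, for every deterministic $u$,

$$
\mathbb E\langle v_j,u\rangle^4\le C_0\|u\|^4d^{-2},\qquad \mathbb E\big(\|v_j\|^2-1\big)^4\le C_0d^{-2}.
$$

On the sphere, the left sides equal $3\|u\|^4/(d(d+2))$ and $0$. In the i.i.d. case, both are the usual fourth-moment bound for a sum of independent centered variables. This needs eight moments, and a log-Sobolev law has all moments (Ledoux, 2001, Section 5.1).

Take $u=u_l$ or, after conditioning, $u=v_l$ with $l\ne j$. Since $\sum_n d^{-2}<\infty$, Markov's inequality and the Borel–Cantelli lemma give

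$$
\Phi^\top\Phi\to\operatorname{diag}(\ell_1,\dots,\ell_r,\theta_1^2,\dots,\theta_k^2)\quad\text{almost surely.}
$$

So $\|B\|$ is almost surely bounded and $\lambda_i(R)=\lambda_i(\Phi^\top\Phi)\to\tau_i$ for $i\le r+k$. Apply Proposition 3.6. ∎

## B Proof of Lemmas 3.7 and 3.8

### B.1 Proof of Lemma 3.7

We may assume $K\neq0$. Write $K=QCQ^\top$, where the columns of $Q$ are an orthonormal basis of the range of $K$, and put $H_T=Q^\top T^{-1}Q\succ0$. Every vector is uniquely of the form

$$
x=T^{-1}QH_T^{-1}y+x_0\qquad\text{with}\quad Q^\top x_0=0,
$$

namely with $y=Q^\top x$. In these coordinates,

$$
x^\top(T-K)x=y^\top(H_T^{-1}-C)y+x_0^\top Tx_0 .
$$

The last term is positive definite in $x_0$, so $\nu(T-K)=\nu(H_T^{-1}-C)$. The same holds for $S$. The hypothesis says that $H_S\preceq H_T$. Therefore $H_S^{-1}-C\succeq H_T^{-1}-C$, and the claim follows. ∎

### B.2 Proof of Lemma 3.8

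Let $b$ bound the entries of $Z_n$. Since $g(t)>(1+\sqrt c)^2$, we can fix $\delta\in(0,1)$ with

$$
(1+t-\delta)(1+c/t-\delta)>(1+\sqrt c)^2 .
$$

The event $\Omega_n=\{L\succeq\delta I\}$ holds exactly when $\|Y\|^2$ is at most the left side. By Fact C.2, almost surely it holds for all large $n$. In particular $\mathbb P(\Omega_n)\to1$. Set $G=L^{-1}$ on $\Omega_n$ and $G=0$ elsewhere, so that $0\preceq G\preceq\delta^{-1}I$.

**Step 1: $G$ concentrates.** For a deterministic unit vector $q$, define

$$
F_q=\max_{\|x\|\le1/\delta}\big(2q^\top x-x^\top Lx\big)\ \ge0 .
$$

On $\Omega_n$ the unconstrained maximizer $L^{-1}q$ lies in the ball, so $F_q=q^\top Gq$ there.

For fixed $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^n$ in the ball, the bracket is affine in $Z_n$. Its gradient $2x_1x_2^\top/\sqrt n$ has Frobenius norm at most $\delta^{-2}n^{-1/2}$. Thus $F_q$ is a convex, $\delta^{-2}n^{-1/2}$-Lipschitz function of $Z_n$. If $\phi_q$ is a median of $F_q$ and $\kappa=\delta^4/(16b^2)$, Fact C.3 gives

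$$
\mathbb P(|F_q-\phi_q|\ge\varepsilon)\le4e^{-\kappa n\varepsilon^2}.
$$

Once $\mathbb P(\Omega_n)>1/2$, we have $0\le\phi_q\le1/\delta$, and hence

$$
\mathbb E\big(q^\top Gq-\phi_q\big)^2\le\frac4{\kappa n}+\frac{\mathbb P(\Omega_n^c)}{\delta^2}=:\eta_n^2\to0 . \tag{4}
$$

In particular $|q^\top(\mathbb EG)q-\phi_q|\le\eta_n$, so

$$
\mathbb P\big(|F_q-q^\top(\mathbb EG)q|\ge\varepsilon+\eta_n\big)\le4e^{-\kappa n\varepsilon^2}.
$$

This bound is uniform in $q$, so it also holds for the independent vector $q_n$. By the Borel–Cantelli lemma, $q_n^\top(L^{-1}-\mathbb EG)q_n\to0$ almost surely. It remains to show that $\|\mathbb EG-M^{-1}\|\to0$.

**Step 2: $\mathbb EG$ is nearly diagonal.** Fix a deterministic unit vector $q$ and an index $j\le d+n$. Let $L^{(j)}$ and $q^{(j)}$ be $L$ and $q$ with that index deleted, and let $-h_j$ be the $j$-th column of $L$ without its diagonal entry. Put

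$$
\xi_j=h_j^\top(L^{(j)})^{-1}q^{(j)}\quad\text{if }L^{(j)}\succeq\delta I,\qquad \xi_j=0\quad\text{otherwise.}
$$

The vector $h_j$ is a row or column of $Y$ padded with zeros. It is independent of $L^{(j)}$, and its entries are independent and centered, with variance at most $1/n$. Therefore $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\le1/(n\delta^2)$.

On $\Omega_n$ we have $L^{(j)}\succeq\delta I$, and block inversion gives

$$
(Gq)_j=G_{jj}\,(q_j+\xi_j),
$$

where $q_j$ is the $j$-th coordinate of $q$. Off $\Omega_n$ both sides vanish, so the identity always holds.

Let $D$ be the diagonal part of $\mathbb EG$. Taking expectations, the $j$-th coordinate of $(\mathbb EG-D)q$ is $\mathbb E[G_{jj}\xi_j]=\operatorname{Cov}(G_{jj},\xi_j)$. Applying (4) to the $j$-th coordinate vector gives $\operatorname{Var}G_{jj}\le\eta_n^2$. By Cauchy–Schwarz,

$$
\|(\mathbb EG-D)q\|^2=\sum_{j=1}^{d+n}\operatorname{Cov}(G_{jj},\xi_j)^2\le\frac{d+n}{n\delta^2}\,\eta_n^2 .
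$$

Hence $\|\mathbb EG-D\|\to0$.

**Step 3: the diagonal.** Permuting the rows or the columns of $Z_n$ preserves its law and the event $\Omega_n$. So on each of its two blocks, $D$ is a scalar, equal to the expected normalized trace of the corresponding block of $G$. On $\Omega_n$, these blocks of $G$ are

$$
(1+c/t)\big(g(t)I_d-YY^\top\big)^{-1}\qquad\text{and}\qquad(1+t)\big(g(t)I_n-Y^\top Y\big)^{-1}.
$$

At $w=g(t)$, the square root in Fact C.1 equals $t-c/t$. Facts C.1 and C.2 therefore give, almost surely,

$$
\frac1d\operatorname{tr}\big(g(t)I_d-YY^\top\big)^{-1}\to\frac{2c+2c/t}{2c\,g(t)}=\frac1{t+c}.
$$

Since $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues,

$$
\frac1n\operatorname{tr}\big(g(t)I_n-Y^\top Y\big)^{-1}\to\frac c{t+c}+\frac{1-c}{g(t)}=\frac1{1+t}.
$$

The normalized traces of the two blocks of $G$ thus tend to $1/t$ and $1$. They are bounded by $1/\delta$, so their expectations have the same limits. Hence $\|D-M^{-1}\|\to0$. ∎

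## C Mathematical Tools

Beyond elementary linear algebra and probability, the proofs use three classical results. None of them involves a perturbed matrix.

**Fact C.1** (Marčenko and Pastur, 1967; Bai and Silverstein, 2010, Chapter 3). *Under Assumption 3.2, the empirical spectral distribution of $Z_nZ_n^\top/n$ almost surely converges weakly to a probability measure $\mu_c$. The largest point of its support is $(1+\sqrt c)^2$, and for real $w>(1+\sqrt c)^2$,*

$$
\int\frac{\mu_c(dx)}{w-x}=\frac{w+c-1-\sqrt{(w-1-c)^2-4c}}{2cw}.
$$

**Fact C.2** (Yin, Bai and Krishnaiah, 1988). *Let $Z_n$ be the $d\times n$ corner of an array of i.i.d. centered variables with variance $s^2$ and finite fourth moment, and let $d/n\to c\in(0,\infty)$. Then $\|Z_n\|/\sqrt n\to s(1+\sqrt c)$ almost surely.*

**Fact C.3** (Talagrand, 1996; Ledoux, 2001, Section 4.2). *Let $\zeta\in[-b,b]^N$ have independent coordinates. Let $F:\mathbb R^N\to\mathbb R$ be convex and $\sigma$-Lipschitz for the Euclidean norm, and let $\phi$ be a median of $F(\zeta)$. Then for every $\varepsilon>0$,*

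$$
\mathbb P\big(|F(\zeta)-\phi|\ge\varepsilon\big)\le4\exp\Big(-\frac{\varepsilon^2}{16\,b^2\sigma^2}\Big).
$$
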